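# Asymptotic Distributions of Oja's Subspace Algorithm on a Long Delay Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delmas and Cardoso observed that Oja's Subspace Network Learning (SNL) algorithm is about 12 dB more accurate on a three-tap delay line than on independent patterns with the same covariance. We determine what becomes of this advantage when the number $n$ of taps grows. For a smooth monotone spectrum, $r$ neurons and learning rate $\gamma$, the mean square error of the projection matrix is asymptotic to $\gamma n\lambda_r^2/[6(\lambda_r-\lambda_{r+1})]$ when $r$ and $n-r$ are large. For fixed $r$, an explicit constant replaces $1/6$. The normalized error matrix converges to a Gaussian array that does not depend on the spectrum and is concentrated on the eigenvectors next to the cut. These results are proved for the nonlinear algorithm, jointly in $n$ and $\gamma$, up to a logarithmic factor of the largest learning rate for which a Gaussian limit is possible. For fixed $r$, the advantage becomes a loss proportional to $n$. For AR(1) signals, it survives exactly when $r/n$ lies between about $0.068$ and $0.932$. For general smooth spectra, the gain averaged over the position of the cut is at most a factor of three.

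# 1 Introduction

In spectral analysis, system identification and Karhunen–Loève coding, the patterns presented to a principal subspace network are often successive windows of one signal. Consecutive patterns then share all but one of their samples. Their dimension and their memory are the same number $n$, so neither can be held fixed while the other grows.

Delmas and Cardoso [1] computed the asymptotic covariance of the projection matrix learned by the SNL algorithm [2], for fixed $n$ and a vanishing learning rate. Their analysis covers correlated patterns. For an AR(1) signal with $n=3$ and $r=2$, they found that overlapping windows give an error about 12 dB *smaller* than independent patterns [1, Fig. 7]. A similar effect appears in [3]. Later guarantees for dependent data point the other way, since they multiply the error by the memory of the source [4].

The purpose of this paper is to find out whether the advantage survives on a long delay line, and what the error then looks like. The double sum over eigenvalue pairs in [1] turns out to collapse to a universal multiple of one term. We also prove that the algorithm attains this value when $n$ grows and $\gamma$ decreases together, which the fixed-dimensional theory does not guarantee.

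Section 2 describes the model and related work. Section 3 establishes the limit law and discusses the smoothed and batch estimators. Section 4 treats non-monotone spectra, and Section 5 returns to the example of [1]. The lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\iota=\sqrt{-1}$. We set $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f$, $N=n+1$ and $L=\log n$. The relation $i\equiv j$ means that $j-i$ is even. Positive constants $c,C$ do not depend on $n$, $r$, $\gamma$ or time. A term $O(n^{-\infty})$ decays faster than every power of $n$.

# 2 The SNL algorithm on a delay line

## 2.1 The model and its first-order error

Let $x_k$ be a real, centered, stationary Gaussian signal. Its spectral density $S$ is always assumed positive and $C^\infty$ on the circle. Section 3 also uses the monotonicity assumption

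$$S(\omega)=\varphi(\cos\omega),\qquad \varphi\in C^\infty[-1,1],\qquad \varphi'>0. \tag{M}$$

Sums of independent low-pass AR(1) signals, with or without white noise, satisfy (M).

The patterns are $\mathbf x_k=(x_k,\dots,x_{k-n+1})^T$. Their Toeplitz covariance $\mathbf R_x$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\mathbf v_i$. Put $\Delta_{ij}=\lambda_i-\lambda_j$. The SNL algorithm updates an $n\times r$ matrix by

$$\mathbf W_{k+1}=\mathbf W_k+\gamma(\mathbf I-\mathbf W_k\mathbf W_k^T)\mathbf x_k\mathbf x_k^T\mathbf W_k, \tag{2.1}$$

and $\mathbf P_k=\mathbf W_k\mathbf W_k^T$ estimates $\mathbf P_*=\sum_{i\le r}\mathbf v_i\mathbf v_i^T$.

Since $\mathbf R_x$ commutes with reversal of the taps, each $\mathbf v_i$ can be chosen symmetric or skew-symmetric. We call this its *type*. Its frequency response $V_i(\omega)=\sum_{t=1}^n v_i(t)e^{\iota(t-N/2)\omega}$ is then $A_i$ or $\iota A_i$, with $A_i$ real.

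The outputs $y_{i,k}=\mathbf v_i^T\mathbf x_k$ satisfy $\mathrm E\,y_{i,k}y_{j,0}=\langle S\bar V_iV_je^{\iota k\omega}\rangle$. The Gaussian fourth-moment formula and Parseval's identity give

$$G_{ij,i'j'}\stackrel{\rm def}=\sum_{k\in\mathbb Z}\mathrm{Cov}(y_{i,k}y_{j,k},\,y_{i',0}y_{j',0})=2\big\langle S^2\,\mathrm{Re}(V_i\bar V_j)\,\mathrm{Re}(V_{i'}\bar V_{j'})\big\rangle. \tag{2.2}$$

Thus $\sigma_{ij}^2\stackrel{\rm def}=G_{ij,ij}$ equals $2\langle S^2A_i^2A_j^2\rangle$ for equal types and vanishes for opposite types.

For fixed $n$, the first-order mean square errors of [1, (4.9), (3.47)] are $\gamma M$ on the delay line and $\gamma M^{\rm ind}$ for independent patterns, where

$$M=\sum_{i\le r<j}\frac{\sigma_{ij}^2}{\Delta_{ij}},\qquad M^{\rm ind}=\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{\Delta_{ij}}. \tag{2.3}$$

## 2.2 Connections with other work

For independent patterns, finite-sample bounds [5] and distributional approximations [6] are available. We borrow from this literature the representation of a subspace by its tangent matrix.

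For dependent patterns, Chen et al. [7] downsample the stream. Kumar and Sarkar [4] use the whole stream, for $r=1$ and bounded data driven by a reversible Markov chain. Their leading term contains the product of a variance parameter and a relaxation time. A delay line is not reversible, and its variance parameter and memory are both of order $n$. A bound of that form would therefore contain $n^2$ where Theorem 1 has $n$.

The perturbation theory of singular spectrum analysis [8] concerns batch estimation of signal subspaces. The long-filter limit was studied for the LMS algorithm in [9]. We know of no earlier result on the limit considered here.

Under (M), the asymptotics of individual Toeplitz eigenvalues and eigenvectors are known [10], [11]. Lemma 1 is a version of those results, with a proof included to obtain the uniform bounds we need. The divided differences in Lemma 2 reflect the familiar Cauchy-like form of Toeplitz matrices in trigonometric bases [12].

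# 3 Asymptotic performance analysis

We let $n\to\infty$ in one of two regimes:

- **(B)**, the bulk: $r\to\infty$ and $n-r\to\infty$;
- **(E)**, the edge: $r$ is fixed.

The relevant scales are

$$\delta=\lambda_r-\lambda_{r+1},\qquad \epsilon^2=\frac{\gamma n\lambda_r^2}{\delta},\qquad \eta=\gamma n.$$

The learning rate $\gamma$ and the observation time $k$ depend on $n$. For some fixed $K_0$, they satisfy

$$\epsilon^2L^8\to0,\qquad \gamma\delta k/L\to\infty,\qquad k\le n^{K_0}. \tag{3.1}$$

The second condition says that the transient is over. As our subject is the steady state, we take $\mathbf W_0$ deterministic, with orthonormal columns and $\|\mathbf P_0-\mathbf P_*\|_F\le1/2$.

## 3.1 Three general results

**(T1)** [13, Theorem 3.5] Martingale differences in a Hilbert space with $\|d_l\|\le b_l$ satisfy $\Pr(\|\sum d_l\|\ge u)\le2\exp(-u^2/(2\sum b_l^2))$.

**(T2)** [14] The strictly lower triangular part of an $n\times n$ matrix $\mathbf B$ has norm at most $C\|\mathbf B\|\log n$.

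**(T3)** [15, Theorem 2.6] If the real variables $d_l$ are centered and 2-dependent, and their sum has variance one, then its Kolmogorov distance to $\mathcal N(0,1)$ is at most $C\sum\mathrm E|d_l|^3$.

## 3.2 Asymptotic distribution of the projection matrix

### 3.2.1 The eigenvectors near the cut

Let $\chi_p(s)=\sin(\pi s/2)$ for even $p$ and $\chi_p(s)=\cos(\pi s/2)$ for odd $p$. Define

$$h_p(s)=\frac{\sqrt2\,\chi_p(s)}{\pi(s-p)},\qquad \tilde A_i(s)=N^{-1/2}A_i(\pi s/N).$$

**Lemma 1** *Assume (M). For large $n$, the eigenvalues are simple, and $\mathbf v_i$ is symmetric exactly when $i$ is odd. There are points $0=\theta_0<\theta_1<\dots<\theta_N=\pi$ such that, uniformly in $i$,*

$$\lambda_i=S(\theta_i)+O(n^{-\infty}),\qquad \theta_{i+1}-\theta_i=\frac\pi N\big(1+O(1/n)\big), \tag{3.2}$$

$$|\tilde A_i(s)|\le \frac{C}{1+|s-i|}\qquad(0\le s\le N). \tag{3.3}$$

*With suitable signs of the eigenvectors, the following limits hold for almost every $s$. In regime (B), $\tilde A_{r+p}(N\theta_r/\pi+s)\to h_p(s)$ for each fixed $p$. For each fixed $i$, $\tilde A_i(s)\to h_i(s)-h_{-i}(s)$ on $s>0$.*

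We keep these signs from now on.

### 3.2.2 Local covariance of the field

Let $(\mathbf e_p)$ be an orthonormal family in a Hilbert space. In regime (B), label a pair $i\le r<j$ by $(p,q)=(i-r,j-r)$ and set

$$d_{pq}=q-p,\qquad \mathbf g_{pq}=1_{p\equiv q}\,\frac{\sqrt2\,(\mathbf e_q-\mathbf e_p)}{\pi(q-p)}. \tag{3.4}$$

In regime (E), label it by $(p,q)=(i,j)$ and set

$$d_{pq}=\frac{q^2-p^2}{2r+1},\qquad \mathbf g_{pq}=1_{p\equiv q}\,\frac{2\sqrt2\,(p\,\mathbf e_q-q\,\mathbf e_p)}{\pi(q^2-p^2)}. \tag{3.5}$$

**Lemma 2** *Assume (M). Uniformly in $i\le r<j$,*

$$cn^{-2}\le\delta\le C/n,\qquad \Delta_{ij}\ge c\,\delta\,(j-i),\qquad \sigma_{ij}^2\le\frac{Cn}{(j-i)^2}. \tag{3.6}$$

*For fixed labels in either regime,*

$$\frac{\Delta_{ij}}{\delta}\to d_{pq},\qquad \frac{G_{ij,i'j'}}{n\lambda_r^2}\to(\mathbf g_{pq},\mathbf g_{p'q'}). \tag{3.7}$$

At most $d$ pairs have $j-i=d$. By (3.6), together they contribute at most $Cn/(\delta d^2)$ to $M$. Dominated convergence therefore gives

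$$M\sim\kappa\,\frac{n\lambda_r^2}{\delta},\qquad \kappa=\sum_{p,q}\frac{\|\mathbf g_{pq}\|^2}{d_{pq}}. \tag{3.8}$$

In regimes (B) and (E) respectively,

$$\kappa=\frac4{\pi^2}\sum_{d=2,4,\dots}\frac1{d^2}=\frac16,\qquad \kappa=\kappa_r=\frac{8(2r+1)}{\pi^2}\sum_{\substack{1\le i\le r<j\\ i\equiv j}}\frac{i^2+j^2}{(j^2-i^2)^3}. \tag{3.9}$$

For example, partial fractions give $\kappa_1=3/\pi^2-1/4$.

### 3.2.3 Linearization in growing dimension

To transfer (3.8) to the algorithm, we group the patterns into blocks of length $n$. Let $m=\lfloor k/n\rfloor$.

**Lemma 3** *Assume (M) and (3.1), and fix $K>0$. There is a stationary 2-dependent sequence of centered symmetric matrices $\boldsymbol\Xi_b$, written in the basis $(\mathbf v_i)$, such that $\|\boldsymbol\Xi_b\|\le CL$ and*

$$\sum_{|b|\le2}\mathrm{Cov}\big((\boldsymbol\Xi_b)_{ji},(\boldsymbol\Xi_0)_{j'i'}\big)=G_{ij,i'j'}/n+O(n^{-K}). \tag{3.10}$$

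*Moreover, the array*

$$Y_{ji}=\eta\sum_{b=0}^{m-1}(1-\eta\Delta_{ij})^{m-1-b}(\boldsymbol\Xi_b)_{ji},\qquad i\le r<j, \tag{3.11}$$

*satisfies, with probability at least $1-n^{-K}$, both $\|\mathbf Y\|_F\le C\epsilon L^2$ and*

$$\Big\|\mathbf P_k-\mathbf P_*-\sum_{i\le r<j}Y_{ji}(\mathbf v_i\mathbf v_j^T+\mathbf v_j\mathbf v_i^T)\Big\|_F\le C\epsilon^2L^4. \tag{3.12}$$

*The same bound holds with the orthogonal projector onto the range of $\mathbf W_k$ in place of $\mathbf P_k$.*

### 3.2.4 The limit law

Let $B_p$ be independent standard Brownian motions. For labels $p\equiv q$ on opposite sides of the cut, with $p<q$, define

$$\mathcal E_{pq}=\mathcal E_{qp}=\begin{cases}\dfrac{\sqrt2}{\pi(q-p)}\displaystyle\int_0^\infty e^{-d_{pq}t}\,d(B_q-B_p)(t)&\text{in (B)},\\[3mm] \dfrac{2\sqrt2}{\pi(q^2-p^2)}\displaystyle\int_0^\infty e^{-d_{pq}t}\,d(pB_q-qB_p)(t)&\text{in (E)}.\end{cases} \tag{3.13}$$

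All other entries of $\mathcal E$ are zero.

**Theorem 1** *Assume (M) and (3.1), in regime (B) or (E). The array $\epsilon^{-1}\mathbf v_i^T(\mathbf P_k-\mathbf P_*)\mathbf v_j$, relabeled as above and padded with zeros, converges in law in $\ell^2$ to $\mathcal E$. Furthermore,*

$$\mathrm E\min\big(1,\|\mathbf P_k-\mathbf P_*\|_F^2\big)\sim\kappa\,\frac{\gamma n\lambda_r^2}{\lambda_r-\lambda_{r+1}}, \tag{3.14}$$

*with $\kappa=1/6$ in regime (B) and $\kappa=\kappa_r$ in regime (E).*

The truncation at 1 guards against rare, very large Gaussian patterns, which can destabilize the cubic recursion (2.1).

*Proof.* Apply Lemma 3 with $K=3K_0+5$. Put $\rho=1-\eta\Delta_{ij}$ and $\rho'=1-\eta\Delta_{i'j'}$. Only lags $|b|\le2$ enter the covariance of $Y_{ji}$ and $Y_{j'i'}$. At each such lag, the sum of the weights $\rho^l\rho'^{\,l'}$ differs by at most $2|b|$ from

$$\sum_{l<m}(\rho\rho')^l=\frac{1+o(1)}{\eta(\Delta_{ij}+\Delta_{i'j'})}.$$

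Hence, uniformly in the indices,

$$\mathrm{Cov}(Y_{ji},Y_{j'i'})=(1+o(1))\frac{\gamma\,(G_{ij,i'j'}+O(n^{1-K}))}{\Delta_{ij}+\Delta_{i'j'}}+O\big(\eta^2\,\mathrm E[(\boldsymbol\Xi_0)_{ji}^2+(\boldsymbol\Xi_0)_{j'i'}^2]\big). \tag{3.15}$$

Summed over all the variances, the two $O$ terms contribute at most $C\gamma n^{3-K}/\delta+C\eta^2nL^2=o(\epsilon^2)$. Lemma 2 now gives

$$2\,\mathrm E\|\mathbf Y\|_F^2\sim\kappa\epsilon^2,\qquad \sum_{j-i>d}\mathrm EY_{ji}^2\le\big(C/d+o(1)\big)\epsilon^2. \tag{3.16}$$

It also shows that the covariances of $\mathbf Y/\epsilon$ tend to $(\mathbf g_{pq},\mathbf g_{p'q'})/(d_{pq}+d_{p'q'})$. By the Itô isometry, these are the covariances of $\mathcal E$.

A fixed linear combination of entries of $\mathbf Y/\epsilon$ is a sum of 2-dependent terms bounded by $C\eta Le^{-c\eta\delta l}/\epsilon$, $l\ge0$. The sum of their cubes is at most $CL^3\sqrt{\eta\delta}\to0$. If the limiting variance is positive, (T3) gives asymptotic normality. Otherwise the combination tends to zero. Together with the tail bound in (3.16), this proves convergence in $\ell^2$.

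The right side of (3.12) is $o(\epsilon)$ by (3.1), so the limit law passes to $\mathbf P_k-\mathbf P_*$.

On the event of Lemma 3, the truncation in (3.14) is inactive. Its complement contributes $o(\epsilon^2)$ both to (3.14) and to $\mathrm E\|\mathbf Y\|_F^2$, because $\epsilon^2\ge n^{-K_0}$ and $\|\mathbf Y\|_F\le n^{K_0+1}$ for large $n$. Thus (3.14) follows from (3.12) and (3.16). ∎

## 3.3 The smoothed and batch estimators

For these two estimators we consider only the first-order coefficients of the fixed-$n$ theory.

The smoothed SNL algorithm of [1] replaces $\mathbf x_k\mathbf x_k^T$ by its exponential average with rate $\alpha\gamma$. For a pair $(i,j)$, its linearized equations are

$$du=-\alpha u\,dt+\alpha\sigma_{ij}\,dB,\qquad dz=(u-\Delta_{ij}z)\,dt.$$

The stationary variance of $z$ is $\alpha\sigma_{ij}^2/[2\Delta_{ij}(\alpha+\Delta_{ij})]$. For the batch estimator, the error in the same entry is, to first order, the sample covariance error divided by $\Delta_{ij}$. The first-order errors are therefore $\gamma M_\alpha$ and $M_{\rm batch}/k$, with

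$$M_\alpha=\sum_{i\le r<j}\frac{\alpha}{\alpha+\Delta_{ij}}\frac{\sigma_{ij}^2}{\Delta_{ij}},\qquad M_{\rm batch}=2\sum_{i\le r<j}\frac{\sigma_{ij}^2}{\Delta_{ij}^2}.$$

In regime (B), suppose that $\alpha/(2\delta)\to\bar\alpha\in[0,\infty]$. Lemma 2 and dominated convergence give

$$\frac{M_\alpha}{M}\to\frac6{\pi^2}\sum_{p\ge1}\frac{\bar\alpha}{p^2(p+\bar\alpha)},\qquad M_{\rm batch}\sim\frac{\zeta(3)}{\pi^2}\,\frac{n\lambda_r^2}{\delta^2}. \tag{3.17}$$

The first limit is 1 when $\bar\alpha=\infty$. Smoothing with a fixed $\alpha$ thus brings no leading-order reduction on a long line. To reduce the coefficient, $\alpha$ must be at most of the order of the eigenvalue spacing.

## 3.4 Analysis of the results

First, the range of learning rates is optimal up to the factor $L^8$. The entries of an orthogonal projector are bounded by 1. After division by $\epsilon$, they can have a nondegenerate Gaussian limit only if $\epsilon\to0$.

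Second, the error is localized. In regime (B), the two pairs $(r-1,r+1)$ and $(r,r+2)$ carry the fraction $6/\pi^2\approx61\%$ of it. The pair $(r,r+1)$, which has the smallest gap, contributes nothing at this order. The normalized squared error converges to the nonconstant variable $\|\mathcal E\|_{\ell^2}^2$, so it does not concentrate as the dimension grows.

Third, we can compare with independent patterns. If $\pi r/n\to\theta\in(0,\pi)$, then $\delta\sim\pi|S'(\theta)|/n$ and

$$M\sim\frac{n^2S(\theta)^2}{6\pi|S'(\theta)|},\qquad M^{\rm ind}\sim\frac{n^2}{\pi^2}\int_0^\theta\!\!\int_\theta^\pi\frac{S(u)S(v)}{S(u)-S(v)}\,dv\,du. \tag{3.18}$$

The second formula is a Riemann sum limit. Its singular corner is harmless, since by (3.6) the pairs with $j-i\le\tau n$ contribute $O(\tau n^2)$. The delay-line error depends only on the value and slope of the spectrum at the cut, whereas $M^{\rm ind}$ depends on the whole spectrum.

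For fixed $r$, formula (A.3) gives $\Delta_{ij}\ge c(j^2-i^2)/n^2$ for $i\le r<j$. By dominated convergence,

$$\frac{M}{M^{\rm ind}}\sim\frac{n\,\kappa_r}{(2r+1)\sum_{i\le r<j}(j^2-i^2)^{-1}}. \tag{3.19}$$

For one neuron, this is $(\frac4{3\pi^2}-\frac19)n\approx0.024\,n$, for every spectrum satisfying (M).

# 4 Extension to non-monotone spectra

Without (M), eigenvalues from different frequency bands can nearly coincide, and $M$ can vary irregularly with $r$. We therefore average over the position of the cut. Let $M(\mu)$ and $M^{\rm ind}(\mu)$ be the coefficients (2.3) when $r$ is the number of eigenvalues above $\mu$. Let $\ell(\mu)$ be the number of solutions of $S(\omega)=\mu$ in $[0,\pi]$.

**Theorem 2** *Suppose that $S'$ has finitely many zeros on the circle. For every continuous $f\ge0$,*

$$\frac16\big\langle f(S)S^2\big\rangle-o(1)\le\frac1{n^2}\int f(\mu)M(\mu)\,d\mu\le\Big\langle\Big(\frac12-\frac1{3\ell(S)}\Big)f(S)S^2\Big\rangle+o(1). \tag{4.1}$$

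*In particular,*

$$\liminf_{n\to\infty}\frac{\int M(\mu)\,d\mu}{\int M^{\rm ind}(\mu)\,d\mu}\ \ge\ \frac{\langle S^2\rangle}{3\langle S\rangle^2}\ \ge\ \frac13. \tag{4.2}$$

*Under (M), the ratio converges to $\langle S^2\rangle/(3\langle S\rangle^2)$, so the constant $1/3$ cannot be improved.*

The two bounds in (4.1) agree on levels that the spectrum crosses once. The proof uses a weak substitute for Lemma 1.

**Lemma 4** *Let $\mathcal J$ be a compact set of noncritical values of $S$. Apart from $O(\sqrt n)$ exceptional indices, each $\mathbf v_i$ with $\lambda_i\in\mathcal J$ lies within $O(n^{-1/4})$ of a real combination $\sum_{p=1}^{\ell(\lambda_i)}c_{ip}\mathbf u_p$. Here $\omega_p$ runs over the solutions of $S=\lambda_i$ in $(0,\pi)$, and $u_p(t)$ is $\sqrt{2/n}\cos((t-N/2)\omega_p)$ or $\sqrt{2/n}\sin((t-N/2)\omega_p)$, according to the type of $\mathbf v_i$.*

*Proof of Theorem 2.* Let $\mathbf s_\omega=(e^{\iota(t-N/2)\omega})_{t=1}^n$. Then

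$$\sum_jA_j(\omega)^2=n,\qquad \sum_j(\lambda_j-S(\omega))^2A_j(\omega)^2=\|(\mathbf R_x-S(\omega)\mathbf I)\mathbf s_\omega\|^2\le C.$$

The last bound holds because the $t$-th entry of that vector consists of tails, beyond lag $\min(t,N-t)-1$, of the Fourier series of $S$. Using $\Delta_{ij}^2\le2(\lambda_i-S)^2+2(\lambda_j-S)^2$, we obtain

$$\sum_j\sigma_{ij}^2\le Cn,\qquad \sum_{i,j}\Delta_{ij}^2\sigma_{ij}^2\le Cn. \tag{4.3}$$

Integration in $\mu$ gives $\int fM=\frac12\sum_{\lambda_i\ne\lambda_j}\bar f_{ij}\sigma_{ij}^2$, where $\bar f_{ij}$ is the mean of $f$ between $\lambda_i$ and $\lambda_j$. By (4.3), pairs with $|\Delta_{ij}|>\tau$ contribute $O(n/\tau^2)$. Uniform continuity of $f$ on the range of $S$ yields

$$\int fM=\frac12\sum_if(\lambda_i)\Big(\sum_j\sigma_{ij}^2-\sum_{j:\lambda_j=\lambda_i}\sigma_{ij}^2\Big)+o(n^2). \tag{4.4}$$

Szegő's theorem [16] states that the empirical distribution of the $\lambda_i$ converges to the law of $S(\omega)$ for uniform $\omega$. This law has no atoms here. We can therefore take for $\mathcal J$ a finite union of intervals containing all but an arbitrarily small fraction of the eigenvalues. By (4.3), the omitted indices $i$ contribute an arbitrarily small multiple of $n^2$. Pairs involving an exceptional index contribute $O(n^{3/2})$.

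Put $D_n(\omega)=\sin(n\omega/2)/\sin(\omega/2)$, so that $\langle D_n^2\rangle=n$ and $\langle D_n^4\rangle=(2n^3+n)/3$. The real response of $\mathbf u_p$ is

$$(2n)^{-1/2}\,[D_n(\omega-\omega_p)\pm D_n(\omega+\omega_p)].$$

The points $\pm\omega_p$ stay uniformly away from each other and from $0$ and $\pi$. The error in Lemma 4 changes a response by $o(1)$ in $L^2$ and by $o(\sqrt n)$ uniformly, hence by $o(n^{1/4})$ in $L^4$.

The sum of $A_j^2$ over one type is $(n\pm D_n(2\omega))/2$. For a nonexceptional $i$ with $\lambda_i\in\mathcal J$, it follows that

$$\sum_j\sigma_{ij}^2=\big\langle S^2A_i^2\,(n\pm D_n(2\omega))\big\rangle=n\lambda_i^2+o(n). \tag{4.5}$$

Group these indices by eigenvalue $\lambda$ and by type. In a group of size $d$, the vectors $(c_{ip})_p$ are orthonormal up to $o(1)$. Hence $d\le\ell=\ell(\lambda)$, and the numbers $q_p=\sum_ic_{ip}^2$ satisfy $q_p\le1+o(1)$ and $\sum_pq_p=d+o(1)$. The separation of the peaks gives

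$$\sum_{i,j\in\text{group}}\sigma_{ij}^2=\frac23\,n\lambda^2\sum_pq_p^2+o(n),\qquad \frac d\ell-o(1)\le\sum_pq_p^2\le d+o(1). \tag{4.6}$$

Insert (4.5) and (4.6) into (4.4). Since $\ell$ is locally constant on $\mathcal J$, Szegő's theorem applies, and enlarging $\mathcal J$ proves (4.1).

Finally, $\int M^{\rm ind}=\sum_{\lambda_i>\lambda_j}\lambda_i\lambda_j\le n^2\langle S\rangle^2/2$, with asymptotic equality when the eigenvalues are simple. Taking $f=1$ proves (4.2) and the equality case. Nearly flat spectra satisfying (M) approach $1/3$. ∎

# 5 The AR(1) example

Let $S(\omega)=(1-a^2)/(1+a^2-2a\cos\omega)$ with $0<a<1$. The values below are computed from the formulas, without simulation.

Consider first the setting of [1], with $n=3$ and $r=2$. The types of $\mathbf v_2$ and $\mathbf v_3$ differ, so $\sigma_{23}=0$. As $a\to0$, we have $A_1A_3\to\pm\frac12\cos2\omega$, and hence $\sigma_{13}^2\to1/4$. Also $\Delta_{13}\sim2\sqrt2\,a$ and $\Delta_{23}\sim\sqrt2\,a$. Therefore $M^{\rm ind}/M\to12$, or 10.8 dB, close to the gain reported in [1].

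For a long line, use the identities

$$\frac{S(u)S(v)}{S(u)-S(v)}=\frac{1-a^2}{2a(\cos u-\cos v)},\qquad \int_0^\theta\!\!\int_\theta^\pi\frac{dv\,du}{\cos u-\cos v}=2\int_0^1\!\!\int_1^\infty\frac{dy\,dx}{y^2-x^2}=\frac{\pi^2}4.$$

The change of variables is $x=\tan(u/2)/\tan(\theta/2)$, $y=\tan(v/2)/\tan(\theta/2)$. Formula (3.18) then gives, for every $a$,

$$\frac{M}{M^{\rm ind}}\to\frac{2}{3\pi\sin\theta}\qquad\text{as }\ \pi r/n\to\theta\in(0,\pi). \tag{5.1}$$

| $r/n$ | 0.5 | 0.25 | 0.1 | 0.068 | 0.01 |
|---|---|---|---|---|---|
| Gain of the delay line (dB) | 6.7 | 5.2 | 1.6 | 0.0 | −8.3 |

In the limit, overlapping windows are better exactly when $\sin\theta>2/(3\pi)$.

# 6 Conclusion

On a long delay line with a monotone spectrum, the error of the SNL algorithm has a universal Gaussian limit concentrated at the cut. Its mean square is $\gamma n\lambda_r^2/[6(\lambda_r-\lambda_{r+1})]$ in the bulk. The large gain observed with three taps reverses for a fixed number of neurons, and on average over the cut it cannot exceed 4.8 dB.

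Theorem 1 assumes a start near the principal subspace. Section 3.3 and Theorem 2 concern first-order coefficients only. At levels crossed several times by the spectrum, we have bounded the averaged constant but have not determined it.

# Appendix

**Proof of Lemma 1.** Write $S(\omega)-S(\theta)=\beta(\omega,\theta)(\cos\omega-\cos\theta)$. By (M), $\beta$ is smooth, positive and even in $\omega$. Let $b_l(\theta)$ be the Fourier coefficients of $\log\beta$, and put

$$g=\exp\Big(\frac{b_0}2+\sum_{l\ge1}b_le^{\iota l\omega}\Big)=\sqrt\beta\,e^{\iota\psi},\qquad \psi(\omega,\theta)=\sum_{l\ge1}b_l(\theta)\sin l\omega.$$

Both $g$ and $1/g$ contain only nonnegative frequencies. Their coefficients decay rapidly, uniformly in $\theta$.

The function $N\theta+2\psi(\theta,\theta)$ increases from $0$ to $N\pi$ on $[0,\pi]$, with derivative $N+O(1)$. Define $\theta_i$ as the point where it equals $\pi i$. This gives the spacing in (3.2), and $N\theta_i/\pi=i+O(1)$.

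Fix $1\le i\le n$, write $\theta=\theta_i$, and set

$$\Psi(\omega)=\frac{N\omega}2+\psi(\omega,\theta)-\frac{\pi i}2,\qquad U(\omega)=\sqrt{\frac{2\beta(\theta,\theta)}{N\beta(\omega,\theta)}}\ \frac{\sin\theta\,\sin\Psi(\omega)}{\cos\theta-\cos\omega}.$$

Since $\sin\Psi(\pm\theta)=0$, the function $U$ is smooth. It is even for odd $i$ and odd for even $i$. Expand the periodic function $\hat u=e^{\iota N\omega/2}U=\sum_{t\in\mathbb Z}u(t)e^{\iota t\omega}$. For bounded constants $c_1,c_2$,

$$(\cos\theta-\cos\omega)\,\hat u=c_1e^{\iota N\omega}/\bar g+c_2/g, \tag{A.1}$$

$$(S(\theta)-S)\,\hat u=c_1e^{\iota N\omega}g+c_2\bar g. \tag{A.2}$$

By (A.1), $f(t)=u(t+1)+u(t-1)-2u(t)\cos\theta$ is $O(t^{-\infty})$ for $t>N$. Since $u(t)\to0$ at infinity, solving this recurrence gives

$$u(t)=\sum_{s>t}f(s)\frac{\sin((s-t)\theta)}{\sin\theta}\qquad(t\ge N).$$

The ratio of sines is at most $s-t$ in modulus. Also $u(N-t)=\pm u(t)$. Hence the coefficients outside $\{1,\dots,n\}$ have $\ell^1$ norm $O(n^{-\infty})$.

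The right side of (A.2) has no frequency in $\{1,\dots,n\}$. Therefore $\mathbf u=(u(1),\dots,u(n))^T$ satisfies $\|(\mathbf R_x-S(\theta)\mathbf I)\mathbf u\|=O(n^{-\infty})$.

For $\omega\in[0,\pi]$, concavity gives $2\sin\frac{\theta+\omega}2\ge\sin\theta$. Consequently

$$\frac{\sin\theta}{|\cos\theta-\cos\omega|}\le\frac\pi{|\omega-\theta|},\qquad \Psi(\omega)=\Big(\frac N2+O(1)\Big)(\omega-\theta).$$

So $N^{-1/2}U(\pi s/N)$ satisfies the bound (3.3). Its pointwise limits follow from the definition of $U$:

- In regime (B), with $i=r+p$ and $\omega=\theta_r+\pi s/N$, the limit of $N^{-1/2}U(\omega)$ is $\sqrt2\sin(\pi(s-p)/2)/[\pi(s-p)]=\pm h_p(s)$.
- For fixed $i$ and $\omega=\pi s/N$, it is $2\sqrt2\,i\sin(\pi(s-i)/2)/[\pi(s^2-i^2)]=\pm(h_i-h_{-i})(s)$.
- For fixed $N-i$, the second computation applies at $\pi$.

The $h_p$ of one parity are, up to sign, orthonormal translates of a sinc function. These limits thus have unit norm on the line and half-line, respectively. Every sequence of indices has a subsequence of one of the three kinds. Dominated convergence gives $\|\mathbf u\|\to1$, uniformly in $i$.

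Each $S(\theta_i)$ is therefore within $O(n^{-\infty})$ of an eigenvalue. These $n$ numbers are separated by at least $cn^{-2}$, so they account for all the eigenvalues. The same separation shows that $\mathbf u/\|\mathbf u\|$ is within $O(n^{-\infty})$ of a unimodular multiple of $\mathbf v_i$. Hence $\mathbf v_i$ has the stated type and $A_i=\pm(1+o(1))U+O(n^{-\infty})$ uniformly. ∎

**Proof of Lemma 2.** By Lemma 1,

$$\Delta_{ij}=2\beta(\theta_i,\theta_j)\sin\frac{\theta_i+\theta_j}2\,\sin\frac{\theta_j-\theta_i}2+O(n^{-\infty}). \tag{A.3}$$

With (3.2), this gives the bounds on $\delta$ and the limits of $\Delta_{ij}/\delta$. By concavity, the sine at the midpoint of $[\theta_i,\theta_j]$ is at least half its value at any point of that interval, in particular at $(\theta_r+\theta_{r+1})/2$. Hence $\Delta_{ij}\ge c\delta(j-i)$.

For $i\equiv j$ and $i'\equiv j'$, formula (2.2) reads

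$$G_{ij,i'j'}=2N\int_0^NS(\pi s/N)^2\,\tilde A_i\tilde A_j\tilde A_{i'}\tilde A_{j'}\,ds, \tag{A.4}$$

and $G_{ij,i'j'}=0$ otherwise. The bound on $\sigma_{ij}^2$ follows from (3.3), which also permits passage to the limit under the integral.

To evaluate the limit, let

$$e_p(s)=\frac{2\chi_p(s)^2}{\pi(s-p)}=\frac1\pi\int_0^\pi\sin(u(s-p))\,du.$$

By Plancherel's identity, $(e_p)_{p\in\mathbb Z}$ is orthonormal in $L^2(\mathbb R)$. The even functions $\hat e_p=e_p-e_{-p}$, $p\ge1$, are therefore orthonormal in $L^2(0,\infty)$. For distinct $p\equiv q$, partial fractions give

$$h_ph_q=\frac{e_q-e_p}{\pi(q-p)},\qquad (h_p-h_{-p})(h_q-h_{-q})=\frac{2(p\,\hat e_q-q\,\hat e_p)}{\pi(q^2-p^2)},$$

the second identity being used for $p,q\ge1$. Substitution in (A.4) proves (3.7). ∎

**Proof of Lemma 3.** From (3.1) and (3.6), $\eta\ge n^{-K_0}$ and $\eta\le C\epsilon^2\delta\le C\epsilon^2/n$.

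*Step 1: the blocks.* Factor $S$ as $\beta$ was factored above. This gives $x_t=\sum_{l\ge0}a_l\xi_{t-l}$, with independent standard normal $\xi_t$ and rapidly decreasing $a_l$. Let $\tilde x_t$ be the sum over $l\le n$.

Put $\mathbf X_b=[\mathbf x_{bn},\dots,\mathbf x_{bn+n-1}]$, and define $\tilde{\mathbf X}_b$ likewise. Each of these Toeplitz matrices is a submatrix of a circulant of order $2n-1$. The eigenvalues of that circulant have Gaussian real and imaginary parts, of variance at most $Cn$. Thus the bounds $\|\mathbf X_b\|^2,\|\tilde{\mathbf X}_b\|^2\le C_0nL$ fail with probability below any prescribed power of $1/n$, if $C_0$ is large enough.

Let $\boldsymbol\Xi_b$ be the centered version of

$$n^{-1}\tilde{\mathbf X}_b\tilde{\mathbf X}_b^T\,1_{\|\tilde{\mathbf X}_b\|^2\le C_0nL}.$$

It depends only on the $\xi_t$ with $(b-2)n<t<(b+1)n$, so the sequence is stationary and 2-dependent. Formula (2.2) applies to $\tilde x$, whose spectral density is $S+O(n^{-\infty})$. By Cauchy–Schwarz, the indicator changes first and second moments by an arbitrarily high power of $1/n$. This proves (3.10).

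A union bound also shows that, outside an event of probability $n^{-K}/2$,

$$\|\mathbf X_b\|^2\le C_0nL,\qquad \|n^{-1}\mathbf X_b\mathbf X_b^T-\mathbf R_x-\boldsymbol\Xi_b\|\le\eta\qquad(0\le b\le m). \tag{A.5}$$

Steps 2 and 3 are deterministic consequences of (A.5).

*Step 2: orthonormality.* This is a variant of the boundedness result of [17]. For one update, put $\mathbf y=\mathbf W^T\mathbf x$, $\mathbf J=\mathbf I-\gamma\mathbf y\mathbf y^T$ and $\mathbf D=\mathbf W^T\mathbf W-\mathbf I$. Expanding (2.1) gives

$$\mathbf D_+=\mathbf J\mathbf D\mathbf J+\gamma^2(\|\mathbf x\|^2-\|\mathbf y\|^2)\,\mathbf y\mathbf y^T.$$

Let $d_0=C_0\eta L\to0$, so that $\gamma\|\mathbf x\|^2\le d_0$. If $\|\mathbf D\|\le d_0$, then $\|\mathbf y\|^2\le2\|\mathbf x\|^2$ and $\mathbf J^2\preceq\mathbf J$. Hence

$$\pm\mathbf D_+\preceq d_0\mathbf J^2+d_0\gamma\mathbf y\mathbf y^T\preceq d_0\mathbf I.$$

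By induction, $\|\mathbf D\|\le d_0$ up to time $k$. The Frobenius distance from $\mathbf P_k$ to the orthogonal projector onto its range is $\|\mathbf D_k\|_F\le\sqrt n\,d_0\le C\epsilon^2L$.

*Step 3: motion of the range.* The update factors exactly as

$$\mathbf W_+=(\mathbf I+\gamma'\mathbf x\mathbf x^T)\mathbf W\mathbf J,\qquad \gamma'=\frac\gamma{1-\gamma\|\mathbf y\|^2}=\gamma\,(1+O(\eta L)).$$

The invertible factor $\mathbf J$ does not affect the range. Let $\boldsymbol\Gamma$ be the diagonal matrix of the $\gamma'$ in block $b$, and let $\mathbf T$ be the strictly lower triangular part of $\mathbf X_b^T\mathbf X_b$. The ordered product of the left factors over this block is

$$\mathbf F=\mathbf I+\mathbf X_b\boldsymbol\Gamma(\mathbf I-\mathbf T\boldsymbol\Gamma)^{-1}\mathbf X_b^T,$$

as one sees by expanding the finite Neumann series. By (T2), $\|\mathbf T\boldsymbol\Gamma\|\le C\eta L^2$. In spectral norm, therefore,

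$$\mathbf F=\mathbf I+\eta(\mathbf R_x+\boldsymbol\Xi_b)+O(\eta^2L^3).$$

The product over part of a block is likewise $\mathbf I+O(\eta L)$.

Work in the eigenbasis, with matrices partitioned after index $r$. When possible, write the range of $\mathbf W_{bn}$ as the range of $\binom{\mathbf I}{\mathbf Z_b}$. The singular values of $\mathbf Z_b$ are the tangents of the principal angles, so the initial condition gives $\|\mathbf Z_0\|_F^2\le1/7$. Set $\mathbf Z_{-2}=\mathbf Z_{-1}=\mathbf Z_0$, and define

$$(\Phi\mathbf Z)_{ji}=(1-\eta\Delta_{ij})Z_{ji},\qquad Q(\boldsymbol\Xi,\mathbf Z)=\boldsymbol\Xi_{22}\mathbf Z-\mathbf Z\boldsymbol\Xi_{11}-\mathbf Z\boldsymbol\Xi_{12}\mathbf Z.$$

As long as the iterates have norm at most 1, the next one exists and equals $(\mathbf F_{21}+\mathbf F_{22}\mathbf Z_b)(\mathbf F_{11}+\mathbf F_{12}\mathbf Z_b)^{-1}$. In particular $\|\mathbf Z_{b+1}-\mathbf Z_b\|\le C\eta L$. Expanding, and replacing $\mathbf Z_b$ by $\mathbf Z_{b-2}$ inside $Q$, we obtain

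$$\mathbf Z_{b+1}=\Phi\mathbf Z_b+\eta(\boldsymbol\Xi_b)_{21}+\eta\,Q(\boldsymbol\Xi_b,\mathbf Z_{b-2})+\mathbf E_b,\qquad \|\mathbf E_b\|\le C\eta^2L^3. \tag{A.6}$$

*Step 4: from spectral to Frobenius bounds.* By (3.6), $\eta\Delta_{ij}\ge\nu(r+1-i)$ with $\nu=c\eta\delta$. Thus $\Phi$ contracts the Frobenius norm by $e^{-\nu}$. Since each column of a matrix $\mathbf E$ has norm at most $\|\mathbf E\|$, we also have

$$\|\Phi^l\mathbf E\|_F\le w_l\|\mathbf E\|,\qquad w_l^2=\sum_{p=1}^re^{-2\nu pl}.$$

Summing geometric series, and using $w_0\le\sqrt n$ and $w_l\le(e^{2\nu l}-1)^{-1/2}$ for $l\ge1$, gives

$$\sum_lw_l^2\le CL/\nu,\qquad \sum_lw_l\le C/\nu. \tag{A.7}$$

Note that $\eta^2/\nu\le C\epsilon^2$.

*Step 5: the martingale terms.* Let $\mathbf Y_t=\eta\sum_{b<t}\Phi^{t-1-b}(\boldsymbol\Xi_b)_{21}$, so that $\mathbf Y_m=\mathbf Y$. Split this sum according to $b$ modulo 3. By (T1), (A.7) and a union bound, outside an event of probability $n^{-K}/4$,

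$$\|\mathbf Y_t\|_F\le C_1\epsilon L^2\qquad(t\le m). \tag{A.8}$$

Put $z_b=0.8\,e^{-\nu b/2}+2C_1\epsilon L^2$. For large $n$, $z_b\le1$ for all $b\ge-2$. Let $\bar{\mathbf Z}_b=\mathbf Z_b$ if this matrix exists and $\|\mathbf Z_b\|_F\le z_b$, and let $\bar{\mathbf Z}_b=\mathbf 0$ otherwise. Define

$$\mathbf H_t=\eta\sum_{b<t}\Phi^{t-1-b}Q(\boldsymbol\Xi_b,\bar{\mathbf Z}_{b-2}).$$

The matrix $\bar{\mathbf Z}_{b-2}$ is a function of the innovations before time $(b-2)n$, and $\boldsymbol\Xi_b$ is independent of these. Since $Q$ is linear in its first argument, the terms in each residue class modulo 3 are martingale differences.

We have $\|Q(\boldsymbol\Xi_b,\bar{\mathbf Z}_{b-2})\|_F\le CLz_{b-2}\le CLe^{\nu(t-b)/2}z_t$. The squared bounds on the terms of $\mathbf H_t$ therefore sum to at most $C\epsilon^2L^2z_t^2$. By (T1), outside another event of probability $n^{-K}/4$,

$$\|\mathbf H_t\|_F\le C\epsilon L^{3/2}z_t\qquad(t\le m). \tag{A.9}$$

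*Step 6: conclusion.* Assume (A.5), (A.8) and (A.9). We have $\|\mathbf Z_0\|_F\le0.4\le z_0$. If $\|\mathbf Z_b\|_F\le z_b$ for all $b<t$, then (A.6) and (A.7) give

$$\|\mathbf Z_t-\mathbf Y_t\|_F\le0.4\,e^{-\nu t}+C\epsilon L^{3/2}z_t+C\epsilon^2L^3. \tag{A.10}$$

It follows that $\|\mathbf Z_t\|_F\le(\frac12+o(1))z_t\le z_t$, uniformly in $t$. By induction, (A.10) holds up to $t=m$.

By (3.1), $e^{-\nu m/2}=O(n^{-\infty})$. Hence $\|\mathbf Z_m-\mathbf Y\|_F\le C\epsilon^2L^{7/2}$ and $\|\mathbf Z_m\|_F\le C\epsilon L^2$. The last, incomplete block changes $\mathbf Z_m$ by at most $C\sqrt n\,\eta L\le C\epsilon^2L$ in Frobenius norm.

Finally, the orthogonal projector onto the range of $\binom{\mathbf I}{\mathbf Z}$ equals

$$\mathbf P_*+\begin{pmatrix}\mathbf 0&\mathbf Z^T\\ \mathbf Z&\mathbf 0\end{pmatrix}+O(\|\mathbf Z\|_F^2)$$

in Frobenius norm. With Step 2, this proves (3.12). ∎

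**Proof of Lemma 4.** Let $\tau_i=\sum_t|v_i(t)|\min(t,N-t)^{-2}$. Since $\sum_iv_i(t)^2=1$, Cauchy–Schwarz gives $\sum_i\tau_i^2\le C$. Call $i$ exceptional if $\tau_i>n^{-1/4}$. There are $O(\sqrt n)$ such indices.

Let $F(\omega)=\sum_tv_i(t)e^{\iota(t-1)\omega}$. The eigenvalue equation says that $(S-\lambda_i)F$ has no frequency in $\{0,\dots,n-1\}$. Thus

$$(S-\lambda_i)F=F_-+e^{\iota n\omega}F_+,$$

where $F_-$ has negative frequencies and $F_+$ has nonnegative ones. The rapid decay of the covariances gives $\|F_\pm\|_{C^1}\le C\tau_i$.

For $\lambda_i\in\mathcal J$, the zeros $\theta\in\{\pm\omega_p\}$ of $S-\lambda_i$ are uniformly separated and $|S'(\theta)|\ge c$. Subtracting the poles gives, uniformly in $\omega$,

$$\frac{F_\pm(\omega)}{S(\omega)-\lambda_i}=\sum_\theta\frac{c_\theta^\pm}{1-e^{\iota(\omega-\theta)}}+O(\tau_i),\qquad c_\theta^\pm=-\frac{\iota F_\pm(\theta)}{S'(\theta)}.$$

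At each zero, $F_-(\theta)+e^{\iota n\theta}F_+(\theta)=0$. Consequently

$$F(\omega)=\sum_\theta c_\theta^-\,\frac{1-e^{\iota n(\omega-\theta)}}{1-e^{\iota(\omega-\theta)}}+O(\tau_i).$$

By Parseval's identity, $\mathbf v_i$ is within $O(\tau_i)$ of the span of the vectors $(e^{\pm\iota t\omega_p})_{t=1}^n$. Taking the real part, and then the symmetric or skew-symmetric part, proves the lemma. ∎

# References

[1] J.-P. Delmas, J.-F. Cardoso, "Asymptotic distributions associated to Oja's learning equation for neural networks," *IEEE Trans. on Neural Networks*, vol. 9, no. 6, 1998.

[2] E. Oja, "Neural networks, principal components and subspaces," *Int. Journal of Neural Systems*, vol. 1, pp. 61–68, 1989.

[3] J.-P. Delmas, "Performance analysis of parametrized adaptive eigensubspace algorithms," *Proc. ICASSP*, pp. 2056–2059, 1995.

[4] S. Kumar, P. Sarkar, "Streaming PCA for Markovian data," arXiv:2305.02456, 2023.

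[5] D. Huang, J. Niles-Weed, R. Ward, "Streaming k-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates," arXiv:2102.03646, 2021.

[6] H. Xu, H. Li, "Inference and uncertainty quantification for streaming r-PCA," arXiv:2608.18374, 2026.

[7] M. Chen, L. Yang, M. Wang, T. Zhao, "Dimensionality reduction for stationary time series via stochastic nonconvex optimization," arXiv:1803.02312, 2018.

[8] V. Nekrutkin, "Perturbation expansions of signal subspaces for long signals," arXiv:1001.1051, 2010.

[9] H. J. Butterweck, "A wave theory of long adaptive filters," *IEEE Trans. on Circuits and Systems I*, vol. 48, 2001.

[10] P. Deift, A. Its, I. Krasovsky, "Eigenvalues of Toeplitz matrices in the bulk of the spectrum," arXiv:1110.4089, 2011.

[11] J. M. Bogoya, A. Böttcher, S. M. Grudsky, E. A. Maximenko, "Eigenvectors of Hermitian Toeplitz matrices with smooth simple-loop symbols," *Linear Algebra Appl.*, vol. 493, 2016.

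[12] I. Gohberg, T. Kailath, V. Olshevsky, "Fast Gaussian elimination with partial pivoting for matrices with displacement structure," *Math. Comp.*, vol. 64, 1995.

[13] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994.

[14] S. Kwapień, A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[15] L. H. Y. Chen, Q.-M. Shao, "Normal approximation under local dependence," *Ann. Probab.*, vol. 32, pp. 1985–2028, 2004.

[16] U. Grenander, G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[17] J. Karhunen, "Stability of Oja's PCA subspace rule," *Neural Computation*, vol. 6, pp. 739–747, 1994.
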